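\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal B}
\newcommand{\calO}{\mathcal O}
\newcommand{\calT}{\mathcal T}
\DeclareMathOperator{\dist}{dist}
\let\leq\leqslant
\let\geq\geqslant

\title{\LARGE\bf Steady-state Densities of Bounded-degree Rescorla--Wagner Networks\\ at Learning Rates Independent of the Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the steady state of a network of Rescorla--Wagner learners whose directed ties and binary stimuli follow independent two-state Markov chains. For a single learner, the existence of a steady-state density depends on the arithmetic of the learning rate. We show that social interaction removes this dependence below a threshold that does not involve the number of agents. Consider a connected graph with at least three agents, degrees at most $\Delta$, and transition probabilities at least $p$. If the graph is finite, the joint law of all agents is absolutely continuous for every choice of positive parameters whose total update rates are at most $1/3$ and have mean at most $\eps_0(\Delta,p)$. If all learning rates and tie weights are comparable to a small $\eps$, then every nonzero, nonnegative weighted sum of states has a density with order $1/\eps$ derivatives. The bounds are uniform over finite and infinite graphs, and the order is optimal. Under the same condition, groups of up to order $1/\eps$ agents have smooth joint densities in every finite network, and smaller groups have them on infinite lattices.
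\end{abstract}

\section{Introduction}

In Epstein's account of social behavior \cite{Epstein}, each agent carries an emotional state that is conditioned by the Rescorla--Wagner rule \cite{RW}. The agent acts when a weighted sum of her own disposition and those of her neighbors passes a threshold. Wei, Nekouei, Wu, Cvetkovic and Johansson \cite{Wei} placed such learners on a Markovian network, studied convergence and ergodicity of their states, and named decision making as the next step. That step needs more than the existence of a steady state. The long-run frequency of an action is a tail probability of the steady state, and its sensitivity to the threshold is a density. Since each update is drawn from a finite set, there may be no density.

For one learner, this question goes back to Karlin \cite{Karlin}. With fair independent stimuli, the steady state is a Bernoulli convolution. It is singular for certain algebraic learning rates in $(0,1/2)$ \cite{Erdos}, and absolutely continuous outside a set of rates of dimension zero in that interval \cite{Solomyak,Shmerkin}. Results for specified rates depend on their arithmetic, see \cite{Varju} and the recent preprints \cite{Algebraic,OpenAI}, the last of which gives new singular examples. To our knowledge, it is not known whether every sufficiently small rate gives a density. Acemoglu, Como, Fagnani and Ozdaglar \cite{ACFO} met the same phenomenon in opinion dynamics with one regular agent, and described larger societies through first and second moments. Steady states of related networks are studied in \cite{Frasca,Fraiman}. Gaussian limits for vanishing step size, e.g., \cite{ZhangXie}, do not decide whether a density exists at a fixed step size.

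The closest result we know is due to Lindenstrauss and Varj\'u \cite{LV}. They proved that self-similar measures in dimension at least three have smooth densities for all contraction ratios near one, provided that the rotations have a spectral gap. Kittle and Kogler \cite{KK} obtained absolute continuity of self-similar measures under a separation condition. In both works the admissible contraction depends on the dimension. For a society, this dependence is the main obstacle. If $n$ agents learn at rate $\eps$, one step contracts volume by a factor exponential in $\eps n$. On the other hand, one agent can be cut off from the rest with a probability that does not depend on $n$. A single spectral gap for the whole network can therefore be expected to handle only rates of order $1/n$.

We prove regularity at rates that do not depend on $n$. The setting is a connected graph of bounded degree with at least three agents, with ties and private stimuli switched by independent Markov chains whose transition probabilities are bounded below. The parameters are real numbers, with no arithmetic condition and no exceptional set.
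\begin{itemize}
\item In a finite network, the joint steady state is absolutely continuous if the update rates are at most $1/3$ and their \emph{mean} is small (Theorem~\ref{th:ac}). The ties may be arbitrarily weak.
\item If all rates and weights are comparable to a small $\eps$, each state and each nonzero, nonnegative weighted sum has a density with order $1/\eps$ derivatives. The bounds do not depend on the graph, which may be infinite (Theorem~\ref{th:smooth}).
\item Under the same condition, groups of up to order $1/\eps$ agents in a finite network have smooth joint densities. On lattices and other doubling graphs, the same holds for smaller groups, with bounds independent of $n\leq\infty$ (Theorem~\ref{th:group}).
\end{itemize}

Several ideas come from earlier work. Comparing a spectral gap with volume contraction is the method of \cite{LV}. Our estimate for three agents adapts the proofs of relative property (T) by Burger \cite{Burger}, Shalom \cite{Shalom} and Kassabov \cite{Kassabov}. Bounding an entropy by a contraction rate goes back to Furstenberg \cite{Furstenberg}, relating it to a spectral gap to Nevo \cite{Nevo}, and sharing entropy production among sites to Holley \cite{Holley}. We also prove a law of pure type in the spirit of \cite{JW}. The contribution is to make the smoothing by disjoint groups of three agents add up, so that it offsets a contraction proportional to the population.

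\subsection{Outline and notation}

Section~\ref{s:prelim} collects standard tools and Section~\ref{s:model} defines the network. The results are stated and proved in Section~\ref{s:main}. Section~\ref{s:conclusion} describes what remains open.

\textbf{Notation.} The coordinate vectors are $e_i$, the vector of ones is $\one$, and $|\cdot|_q$ is the $\ell^q$ norm. We write $\chi(y)=\exp(2\pi\sqrt{-1}\,y)$, and $\langle y\rangle$ for the distance from $y$ to $\Z$. For a function $f$, $\|f\|$ is its $L^2$ norm and $\|f\|_\Omega$ is its $L^2$ norm on the set $\Omega$. The image of a measure $\nu$ under a map $g$ is $g\nu$. Graph distance is $\dist$, and $\calB(o,\rho)$ is the closed ball of radius $\rho$ about $o$. Positive constants $c,C$ may change from line to line. They depend only on the numbers $\Delta,p$ of Assumption~\ref{as:1} and, when Assumption~\ref{as:2} is in force, on $b$.

\section{Preliminaries}\label{s:prelim}

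\subsection{Affine maps and the Fourier transform}

For an invertible affine map $g(x)=Fx+v$ of $\R^n$, define
\[
(\calT_gf)(\xi)=\chi(\xi^\top v)f(F^\top\xi),\qquad \pi(g)=|\det F|^{1/2}\,\calT_g .
\]
The operator $\calT_g$ sends the Fourier transform of $\nu$ to that of $g\nu$. The map $\pi$ is a unitary representation on $L^2(\R^n)$. It sends the Fourier transform of the square root of the density of $\nu$ to the corresponding function for $g\nu$.

\subsection{Entropy and concentration}

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information \cite{CT}. If $a_1,\dots,a_M$ are independent, then $I(a_1,\dots,a_M;Y)\geq\sum_l I(a_l;Y)$. For probability densities $\psi,\psi'$,
\begin{equation}\label{e:hell}
d_{\rm TV}(\psi,\psi')^2\leq\|\sqrt\psi-\sqrt{\psi'}\|^2\leq D_{\rm KL}(\psi\,\|\,\psi'),
\end{equation}
where $d_{\rm TV}$ is the largest difference in the probability of an event.

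Besides Azuma's inequality, we use two standard bounds. By Chernoff's bound, if each of $N$ successive trials succeeds with conditional probability at least $q$, then fewer than $qN/2$ succeed with probability at most $e^{-qN/8}$. By the Kolmogorov--Rogozin inequality \cite{Rogozin}, if $N$ independent bits take each value with probability at least $q$, then a linear combination of them with all coefficients larger than $\lambda$ in modulus lies in a given interval of length $\lambda$ with probability at most an absolute constant times $(qN)^{-1/2}$.

\subsection{Continuity of a measure along a subspace}

For a subspace $E\subset\R^n$, call a finite signed measure $\nu$ \emph{$E$-continuous} if its translate by $v$ tends to $\nu$ in total variation as $v\to0$ in $E$. Such measures form a closed subspace. If $\nu$ belongs to it, so does $\phi|\nu|$, first for continuous compactly supported $\phi$ and then for all $\phi\in L^1(|\nu|)$. The subspace is thus a band in the lattice of finite measures. Consequently, every $\nu\geq0$ has a largest $E$-continuous part $\nu^E$, and this part is additive and positively homogeneous in $\nu$. For an invertible affine map $g$ with linear part $F$, we have $(g\nu)^{FE}=g(\nu^E)$.

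A measure that is $E$-continuous and $E'$-continuous is $(E+E')$-continuous. Convolution with an approximate identity shows that $\R^n$-continuity is the same as absolute continuity.

\section{Rescorla--Wagner Network With Markovian Ties}\label{s:model}

\subsection{The model}

The agents are the $n$ vertices of a simple graph. Agent $i$ receives a stimulus $r_i(k)\in\{0,1\}$. For each ordered pair of neighbors $i\sim j$, the \emph{tie} $s_{ij}(k)\in\{0,1\}$ indicates whether $i$ attends to $j$ at time $k$. The internal states obey
\begin{equation}\label{e:model}
x_i(k)=x_i(k-1)+\sum_{j\sim i}\beta_{ij}s_{ij}(k)\big(x_j(k-1)-x_i(k-1)\big)+\alpha_i\big(r_i(k)-x_i(k-1)\big).
\end{equation}
This is the model of \cite{Wei} with Epstein's choice $W=I$, and with the averaging matrix $B$ given by an edge-Markovian graph \cite{Clementi}. We call the ties and stimuli \emph{switches}, and denote their joint value at time $k$ by $\sigma_k$. With $A=\operatorname{diag}(\alpha_i)$, equation \eqref{e:model} takes the form
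\[
x(k)=g_{\sigma_k}(x(k-1))=F_{\sigma_k}x(k-1)+Ar(k).
\]
The \emph{update rate} of agent $i$ is $\gamma_i=\alpha_i+\sum_{j\sim i}\beta_{ij}$.

\begin{assumption}\label{as:1}
The graph is connected, $3\leq n\leq\infty$, and all degrees are at most $\Delta$. The switches are independent stationary two-state Markov chains indexed by $\Z$, with all transition probabilities at least $p>0$. All $\alpha_i$ and $\beta_{ij}$ are positive, and $\gamma_i\leq1/3$.
\end{assumption}

\begin{assumption}\label{as:2}
For some $\eps,b>0$, we have $\gamma_i\leq\eps$ and $\alpha_i,\beta_{ij}\geq b\eps$ for all $i\sim j$.
\end{assumption}

Assumption~\ref{as:1} holds in all results below. Infinite networks are considered only under Assumption~\ref{as:2}.

The matrix $F_\sigma$ is nonnegative with row sums $1-\alpha_i$. Hence $g_\sigma$ maps $[0,1]^n$ into itself and contracts the supremum norm. There is a unique bounded solution $Z(k)$, $k\in\Z$. It is stationary, and every bounded solution on $k\geq0$ approaches it exponentially fast. Its law $\mu$ is the \emph{steady state}. For finite $n$, Ostrowski's bound for diagonally dominant matrices gives
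\begin{equation}\label{e:det}
\det F_\sigma\geq\prod_i(1-2\gamma_i)\geq\exp\Big(-4\sum_i\gamma_i\Big).
\end{equation}

The following examples show the roles of interaction and of slow learning.

\begin{example}
If we set all $\beta_{ij}=0$ and take fair independent stimuli, then $\mu$ is a product of Bernoulli convolutions with ratios $1-\alpha_i$. Its regularity is the classical problem described in the introduction.
\end{example}

\begin{example}\label{ex:sing}
Let $n<\infty$, and let $H$ be the entropy rate of $(\sigma_k)$. By the Shannon--McMillan theorem, $e^{kH+o(k)}$ images of the unit cube under $k$ updates carry $\mu$-mass $1-o(1)$. By Hadamard's inequality, each has volume at most $\exp(-k\sum_i\alpha_i)$. Thus $\mu$ is singular if $H<\sum_i\alpha_i$. If the switches are independent in time and are on with probability $p$, then $H/n\to0$ as $p\to0$, uniformly over graphs of degree at most $\Delta$. A threshold for absolute continuity must therefore depend on $p$.
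\end{example}

\subsection{The backward process}

Stationary two-state chains are reversible, so $Z=\lim_k g_{\sigma_1}\circ\cdots\circ g_{\sigma_k}(0)$ has law $\mu$. For a finitely supported vector $\xi$, put $\varphi(\xi)=\E\chi(\xi^\top Z)$. Define $\xi(0)=\xi$ and $\xi(k)=F_{\sigma_k}^\top\xi(k-1)$, that is,
\begin{equation}\label{e:dual}
\xi_j(k)=\Big(1-\alpha_j-\sum_{l\sim j}\beta_{jl}s_{jl}(k)\Big)\xi_j(k-1)+\sum_{l\sim j}\beta_{lj}s_{lj}(k)\xi_l(k-1).
\end{equation}
This process depends only on the ties, $|\xi(k)|_1$ decreases exponentially to zero, and
\begin{equation}\label{e:series}
\xi^\top Z=\sum_{k\geq1}\sum_i\alpha_i\xi_i(k-1)r_i(k).
\end{equation}
We often use the following consequence of the Markov property.
\begin{itemize}
\item[(M)] Given all switches at even times, the switches at odd times are independent, and each takes each value with probability at least $p^2$.
\end{itemize}

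\subsection{Triples}

In a finite network, choose a maximal set of agents at mutual distances at least six. Through each of them choose a path with three vertices, and mark one end of the path. We call these paths \emph{triples}. They are pairwise disjoint and nonadjacent. A ball of radius five has at most $\Delta^6$ vertices, so the number of triples is $M\geq n/\Delta^6$.

The \emph{internal switches} of a triple are its three stimuli and the at most six ties between its members. At most $6\Delta$ ties touch a triple. The triple is \emph{isolated} at time $k$ if all ties between it and the other agents are off. For a setting $a$ of the internal switches, let $g^a$ be the map that updates the triple as if it were isolated and leaves the other coordinates unchanged. The setting with all switches off is $a=0$. When a triple is isolated, $g_\sigma$ is the product of $g^a$ and a map that involves only the other coordinates and does not depend on $a$.

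\section{Regularity of Internal States in Large Networks}\label{s:main}

We first prove an estimate for one triple. We then add up the contributions of all triples, through entropy in Section~\ref{ss:ac} and through a generating function in Sections~\ref{ss:smooth} and~\ref{ss:group}.

\subsection{An estimate for three agents}

\begin{lemma}\label{lm:gap}
Label a triple $1\sim2\sim3$, with marked agent $1$. Put
\[
\theta_{ij}=\frac{\beta_{ij}}{1-\alpha_i},\qquad t=\theta_{12}\theta_{23}\theta_{32}\theta_{21},
\]
and let $R\geq\alpha_1^{-1}2^{(\log_2t)^2}$. Then, for every $f\in L^2(\R^n)$,
\[
\|f\|_{\{|\xi_1|>R\}}\leq10^3\max_a\|\pi(g^a)f-\pi(g^0)f\|.
\]
\end{lemma}

The parameters affect only the frequency $R$ at which the estimate begins. The constant is absolute, however close the updates are to the identity.

\begin{proof}
Denote the maximum by $\delta$. The maps $(g^0)^{-1}g^a$ and their inverses move $f$ by at most $\delta$ under $\pi$. They include the translation by $u=\alpha_1e_1/(1-\alpha_1)$ and the matrices
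\begin{equation}\label{e:G}
G_{ij}=I+\theta_{ij}e_i(e_j-e_i)^\top .
\end{equation}
Here $0<\theta_{ij}\leq1/2$, so $0<t\leq1/16$. Direct multiplication gives
\begin{align*}
U&:=G_{23}^{-1}G_{12}G_{23}G_{12}^{-1}=I+\theta_{12}\theta_{23}\,e_1(e_3-e_2)^\top,\\
V&:=G_{21}^{-1}G_{32}G_{21}G_{32}^{-1}=I+\theta_{32}\theta_{21}\,e_3(e_1-e_2)^\top .
\end{align*}
Let $H=U^mV^{\pm1}U^{-m'}$, with $m,m'\in\{0,\dots,23\}$ and the sign chosen uniformly and independently. Then $H$ and $H^{-1}$ have the same law, and
\begin{equation}\label{e:H}
\|\pi(H)f-f\|\leq188\delta,\qquad Hu=V^{\pm1}u\pm mtu .
\end{equation}
Define the level of a frequency by
\[
\ell(\xi)=\min\{k\geq0:\ \langle(2t)^k\xi^\top u\rangle\geq2^{-k-6}\},
\]
with $\min\emptyset=\infty$. Put $\Omega_0=\{\ell=0\}$ and $\Omega=\{1\leq\ell<\infty\}$.

\emph{High frequencies have finite level.} Suppose $|\xi_1|>R$, so that $y=|\xi^\top u|>2^{(\log_2t)^2}$. Let $k\geq1$ be least with $(2t)^ky\leq1/2$. Then $\langle(2t)^ky\rangle>t$. If $\ell(\xi)=\infty$, this forces $k<\log_2(1/t)$. Hence $y\leq t^{-k}\leq2^{(\log_2t)^2}$, a contradiction.

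\emph{The level usually decreases.} Fix $\xi\in\Omega$, and set $k=\ell(\xi)$, $\tau=2^{-k-6}$ and $w=(2t)^{k-1}t\,\xi^\top u$. Thus $\langle2w\rangle\geq\tau$. There is $d\in\{1,8\}$ with
\begin{equation}\label{e:d}
\langle dw\rangle\geq4\tau,\qquad\langle2dw\rangle\geq4\tau .
\end{equation}
Indeed, $d=1$ works if $\langle2w\rangle\geq8\tau$. Otherwise $\langle2w\rangle<1/16$, so $\langle8w\rangle=4\langle2w\rangle$ and $\langle16w\rangle=8\langle2w\rangle$, and $d=8$ works.

By \eqref{e:H}, we have $\ell(H^\top\xi)<k$ unless
\[
\big\langle(2t)^{k-1}\xi^\top V^{\pm1}u\pm mw\big\rangle<2\tau .
\]
For a fixed sign, \eqref{e:d} allows this for at most one member of any set $\{m,m+d,m+2d\}$. Eight such sets partition $\{0,\dots,23\}$. Therefore, with $\Omega_H=\{\xi\in\Omega:\ell(H^\top\xi)<\ell(\xi)\}$, every $\xi\in\Omega$ belongs to $\Omega_H$ with probability at least $2/3$.

\emph{Comparison of masses.} A point of $H^\top\Omega_H$ lies in $\Omega_0$ or in $\Omega\setminus\Omega_{H^{-1}}$. Since $H^{-1}$ has the law of $H$,
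\[
\E\|f\|_{\Omega_H}^2\geq\tfrac23\|f\|_\Omega^2,\qquad
\E\|f\|_{H^\top\Omega_H}^2\leq\tfrac13\|f\|_\Omega^2+\|f\|_{\Omega_0}^2 .
\]
Also $\|f\|_{\Omega_H}\leq\|f\|_{H^\top\Omega_H}+188\delta$ by \eqref{e:H}. Minkowski's inequality yields
\[
\big(\sqrt{2/3}-\sqrt{1/3}\big)\|f\|_\Omega\leq\|f\|_{\Omega_0}+188\delta .
\]
On $\Omega_0$ we have $|\chi(\xi^\top u)-1|\geq1/16$, so translation by $u$ gives $\|f\|_{\Omega_0}\leq16\delta$. Hence $\|f\|_{\Omega\cup\Omega_0}\leq10^3\delta$.
\end{proof}

\subsection{Absolute continuity of the joint law}\label{ss:ac}

\begin{theorem}\label{th:ac}
There is $\eps_0=\eps_0(\Delta,p)>0$ such that, for every finite network satisfying Assumption~\ref{as:1} and
\[
\bar\gamma:=\frac1n\sum_i\gamma_i\leq\eps_0,
\]
the steady state $\mu$ is absolutely continuous on $\R^n$.
\end{theorem}

The condition has the same form as the obstruction in Example~\ref{ex:sing}: both compare a mean rate with a constant. Assumption~\ref{as:2} is not needed.

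\begin{proof}
\emph{Step 1: the state retains little information about the last update.} Run \eqref{e:model} with $x(0)$ uniform on $[0,1]^n$ and independent of the switches. Given the switches, $x(k)$ has a bounded density supported in the cube. Thus $h_k=h(x(k)\mid\sigma_k)$ is finite, $h_k\leq0$, and $h_0=0$. For odd $k$, put
\[
J_k=I(\sigma_k;x(k)\mid\sigma_{k-1},\sigma_{k+1}).
\]
By \eqref{e:det} and the Markov property,
\begin{align*}
h_{k+1}&\geq h(x(k)\mid\sigma_{k-1},\sigma_{k+1})-4n\bar\gamma\\
&=J_k+h(x(k)\mid\sigma_{k-1},\sigma_k,\sigma_{k+1})-4n\bar\gamma\\
&\geq J_k+h_{k-1}-8n\bar\gamma .
\end{align*}
Since $h_k\leq0$, we have $J_k\leq9n\bar\gamma$ for infinitely many odd $k$.

Let $a_1,\dots,a_M$ be the internal settings of the triples at such a time. Let $\omega$ consist of $\sigma_{k-1}$, $\sigma_{k+1}$ and the remaining switches at time $k$. Given $\omega$, the $a_l$ are independent, so
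\[
\sum_{l=1}^M I(a_l;x(k)\mid\omega)\leq J_k\leq9\Delta^6M\bar\gamma .
\]
Isolation of a triple is determined by $\omega$ and has probability at least $p^{6\Delta}$. Hence there are a triple $l$ and a value $\omega_0$, for which that triple is isolated, such that
\begin{equation}\label{e:info}
I(a_l;x(k)\mid\omega=\omega_0)\leq C\bar\gamma .
\end{equation}
There are finitely many pairs $(l,\omega_0)$. Fix one that works for infinitely many $k$, and let $i$ be the marked agent of this triple.

\emph{Step 2: a part of $\mu$ is continuous in one direction.} Given $\omega=\omega_0$, we can write $x(k)=g^{a_l}(y(k))$, where $y(k)$ agrees with $x(k-1)$ on the triple and with $x(k)$ elsewhere. The vector $y(k)$ is conditionally independent of $a_l$. Let $\nu_k$ be its conditional law, and let $f_k$ be the Fourier transform of the square root of its density.

The information in \eqref{e:info} equals $\sum_aw_aD_{\rm KL}(g^a\nu_k\,\|\,\bar\nu_k)$. Here $w_a\geq p^{18}$ is the conditional probability of $a_l=a$, and $\bar\nu_k=\sum_aw_ag^a\nu_k$. By \eqref{e:hell} and Plancherel's theorem,
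\[
\max_a\|\pi(g^a)f_k-\pi(g^0)f_k\|\leq C\sqrt{\bar\gamma}.
\]
Choose $\eps_0$ so small that Lemma~\ref{lm:gap} gives $\|f_k\|_{\{|\xi_i|>R\}}\leq1/8$. This is the only restriction on $\eps_0$. For $|v|\leq v_0:=1/(8\pi R)$, we obtain
\[
\|(\chi(v\xi_i)-1)f_k\|\leq2\pi|v|R+1/4\leq1/2 .
\]
By \eqref{e:hell}, $\nu_k$ is within total variation distance $1/2$ of its translate by $ve_i$.

The laws $\nu_k$ converge weakly to the corresponding conditional law $\nu$ for the stationary solution. Total variation is lower semicontinuous, so the same bound holds for $\nu$. Let $\nu'$ be the average of the translates of $\nu$ by $ve_i$, $0\leq v\leq v_0$. It is $\R e_i$-continuous, and $d_{\rm TV}(\nu,\nu')\leq1/2$. Thus $\nu\wedge\nu'$ is a nonzero $\R e_i$-continuous measure. The map $g^0$ is diagonal, and $g^0\nu$ is the law of $Z(k)$ conditioned on an event of positive probability. It follows that $\mu^{\R e_i}\neq0$.

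\emph{Step 3: continuity extends to all directions and all of the mass.} Let $P$ be the transition matrix of $(\sigma_k)$, which has positive entries. Let $\mu_\sigma$ be the law of $Z(k)$ given $\sigma_k=\sigma$. By reversibility,
\begin{equation}\label{e:stat}
\mu_\sigma=\sum_{\sigma'}P(\sigma,\sigma')\,g_\sigma\mu_{\sigma'} .
\end{equation}
Hence the masses $\lambda(\sigma,E)=\mu_\sigma^E(\R^n)$ satisfy
\begin{equation}\label{e:harm}
\lambda(\sigma,E)=\sum_{\sigma'}P(\sigma,\sigma')\,\lambda(\sigma',F_\sigma^{-1}E).
\end{equation}
Choose a subspace $E_0$ of maximal dimension with $\mu^{E_0}\neq0$. By Step 2, we may choose it so that $E_0\not\subset\R\one$. Let $\calO$ be its orbit under the group generated by the $F_\sigma$. For distinct $E,E'\in\calO$, the measure $\mu_\sigma^E\wedge\mu_\sigma^{E'}$ is $(E+E')$-continuous, so it vanishes by maximality. Therefore $\sum_{E\in\calO}\lambda(\sigma,E)\leq1$, and $\lambda$ attains a maximum $\lambda^*>0$ over all $\sigma$ and $E\in\calO$.

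Let $\calO^*$ be the finite set of $E\in\calO$ with $\lambda(\sigma,E)=\lambda^*$ for every $\sigma$. By \eqref{e:harm}, the equality $\lambda(\sigma,E)=\lambda^*$ implies $F_\sigma^{-1}E\in\calO^*$. Thus $\calO^*$ is nonempty and is permuted by every $F_\sigma^{-1}$. So $\calO=\calO^*$ is finite.

The group contains the matrix $G_{jl}$ of \eqref{e:G} for every pair $j\sim l$. Some positive power $G_{jl}^q$ therefore preserves $E_0$, and
\[
G_{jl}^qv-v=\big(1-(1-\theta_{jl})^q\big)(v_l-v_j)e_j .
\]
Applied to a nonconstant $v\in E_0$, this shows that $E_0$ contains a coordinate vector. Applied to that vector, it gives the coordinate vectors of all neighbors. By connectedness, $E_0=\R^n$.

The absolutely continuous parts of the $\mu_\sigma$, divided by $\lambda^*$, are thus probability measures on the cube that solve \eqref{e:stat}. Since the $g_\sigma$ are contractions, this solution is unique. Hence every $\mu_\sigma$ is absolutely continuous.
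\end{proof}

\subsection{Uniform smoothness of dispositions}\label{ss:smooth}

From now on Assumption~\ref{as:2} holds and $\eps\leq c$. Lemma~\ref{lm:gap} applies to every triple with the common value $R$ below, and we define $X_0$ by
\[
R=(b\eps)^{-1}2^{16(\log_2(b\eps))^2},\qquad X_0=(R/\eps)^2\leq\exp\big(C\log^2(1/\eps)\big).
\]
In a finite network, say that a triple with marked agent $i$ is \emph{exposed} at time $k$ if $k$ is odd, the triple is isolated at time $k$, and $|\xi_i(k)|>R$. Let $N_T(\xi)$ count the exposures of all triples at times $1,\dots,T$.

\begin{proposition}\label{pr:exposure}
Let $n<\infty$, let $T$ be even, and let $X=|\xi|_\infty\geq1$. Suppose that $\delta\in(0,1]$, that $\eps\leq c\delta$, and that
\[
\PP\big(N_T(\xi')<\delta nT\big)\leq\eta\qquad\text{for all }\xi'\in\xi+[0,1]^n .
\]
Then $|\varphi(\xi)|\leq4\eta+Cn^2Xe^{-c\delta T}$.
\end{proposition}

Each exposure gains a fixed factor in $L^2$. When there are of order $n$ exposures per step, the gain covers both the volume contraction and the passage from an $n$-dimensional integral to a single point.

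\begin{proof}
Let $Q$ be the $\ell^1$ ball of radius $2nX$. It contains $\xi+[0,1]^n$ and is mapped into itself by every $F_\sigma^\top$. For complex $z$, consider
\[
\varphi_z(\zeta)=\E\big[z^{N_T(\zeta)}\chi(\zeta^\top Z)\big].
\]
Write $Z=g_{\sigma_1}\circ\cdots\circ g_{\sigma_T}(Z')$. Condition on all switches except the internal switches of isolated triples at odd times in $[1,T]$. By (M), the remaining settings are independent, with probabilities $w_a\geq p^{18}$.

On $Q$, the conditional expectation equals $S_1\cdots S_Tf$, where $f(\zeta)=1_Q(\zeta)\chi(\zeta^\top Z')$. For even $k$, $S_k=\calT_{g_{\sigma_k}}$. For odd $k$, $S_k$ is a product of operators acting on disjoint sets of coordinates. One of them is $\calT_g$, where $g$ is the update outside the isolated triples. Each isolated triple contributes a factor
\begin{equation}\label{e:factor}
\Big(\sum_aw_a\calT_{g^a}\Big)(I-\Pi+z\Pi),
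\end{equation}
where $\Pi$ is multiplication by the indicator of $\{|\zeta_i|>R\}$ and $i$ is its marked agent.

Put $\kappa=10^{-6}p^{36}$. For any $\phi\in L^2$, Lemma~\ref{lm:gap} gives
\[
\Big\|\sum_aw_a\pi(g^a)\phi\Big\|^2
=\|\phi\|^2-\frac12\sum_{a,a'}w_aw_{a'}\|\pi(g^a)\phi-\pi(g^{a'})\phi\|^2
\leq\|\phi\|^2-\kappa\|\Pi\phi\|^2 .
\]
Moreover, $\|\calT_{g^a}-\pi(g^a)\|\leq C\eps$ by the determinant bound \eqref{e:det} for the triple. So \eqref{e:factor} has norm at most $1+C\eps$ on the circle $|z|=z_0:=(1-\kappa)^{-1/2}$. It follows that $\|S_k\|\leq e^{C\eps n}$. Removing the conditioning,
\[
\|\varphi_z\|_Q\leq e^{C\eps nT}(4nX)^{n/2},\qquad|z|=z_0 .
\]
Apply Cauchy's estimate to the coefficients of this polynomial in $z$, and sum over degrees at least $\delta nT$. The function $\tilde\varphi(\zeta)=\E[1_{\{N_T(\zeta)\geq\delta nT\}}\chi(\zeta^\top Z)]$ then satisfies
\begin{equation}\label{e:L2}
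\|\tilde\varphi\|_Q\leq Cz_0^{-\delta nT}e^{C\eps nT}(4nX)^{n/2}\leq Ce^{-c\delta nT}(4nX)^{n/2}.
\end{equation}

Suppose $y=|\varphi(\xi)|>4\eta$. Since $Z\in[0,1]^n$, the function $\varphi$ is $2\pi$-Lipschitz for the $\ell^1$ norm. On $\xi+[0,y/(4\pi n)]^n$ we therefore have $|\varphi|\geq y/2$, and so $|\tilde\varphi|\geq y/4$. This gives
\[
\|\tilde\varphi\|_Q\geq\frac y4\Big(\frac y{4\pi n}\Big)^{n/2}\geq\Big(\frac y{4\pi n}\Big)^n .
\]
Comparing with \eqref{e:L2} and taking $n$th roots completes the proof.
\end{proof}

\begin{theorem}\label{th:smooth}
There is $c=c(\Delta,p,b)>0$ such that the following holds for every finite or infinite network satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $\eps\leq c$. For every finitely supported $\xi\geq0$ with $|\xi|_\infty\geq X_0$,
\begin{equation}\label{e:decay}
|\varphi(\xi)|\leq|\xi|_\infty^{-c/\eps}.
\end{equation}
For every finitely supported $w\geq0$ with $|w|_2=1$ and every integer $0\leq m\leq c/\eps$, the variable $w^\top Z$ has a density $\psi_w\in C^m(\R)$, and
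\begin{equation}\label{e:deriv}
\sup_\R|\psi_w^{(m)}|\leq C_m\,\eps^{-(m+1)/2},
\end{equation}
where $C_m$ depends only on $m,\Delta,p,b$.
\end{theorem}

The choice $w=e_i$ gives the state of one agent. General $w$ gives the weighted sums on which Epstein's agents act.

\begin{proof}
\emph{Step 1: a large coordinate must decay slowly.} Condition on all ties and on the stimuli at even times. By \eqref{e:series} and (M),
\[
|\varphi(\xi)|\leq\E\exp\Big(-c\sum_{k\text{ even}}\sum_i\langle\alpha_i\xi_i(k)\rangle^2\Big),
\]
because $|1-q+q\chi(y)|\leq e^{-c\langle y\rangle^2}$ for $p^2\leq q\leq1-p^2$. Put
\[
y_i=\min\Big\{\frac12,\ \max_{k\text{ even}}\alpha_i\xi_i(k)\Big\}.
\]
Since $\xi\geq0$, equation \eqref{e:dual} gives $\xi_i(k+1)\geq(1-\eps)\xi_i(k)$. If $y_i>0$, there is a last even time at which $\alpha_i\xi_i(k)\geq y_i$. At the next $\lfloor1/(4\eps)\rfloor$ even times this quantity lies in $[y_i/2,y_i]$. Therefore
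\begin{equation}\label{e:window}
|\varphi(\xi)|\leq\E\exp\Big(-\frac c\eps\sum_iy_i^2\Big).
\end{equation}

\emph{Step 2: a large coordinate spreads.} Let $X=|\xi|_\infty=\xi_o\geq X_0$ and $L=\log X$. Choose an even integer
\begin{equation}\label{e:T}
\frac L{40\Delta\eps}\leq T\leq\frac L{20\Delta\eps}.
\end{equation}
Put $q=\lceil1/\eps\rceil$ and $D=\lfloor c_1L\rfloor$. Take the constant $c_1\in(0,1]$ so small that $Dq\leq pT/4$ and $b^D\geq X^{-1/4}$.

Consider a path $o=j_0\sim j_1\sim\dots\sim j_d$ with $d\leq D$. Wait until $s_{j_0j_1}$ has been on $q$ times, then until $s_{j_1j_2}$ has been on $q$ further times, and so on. At each step the awaited tie is on with conditional probability at least $p$. By Chernoff's bound, the procedure ends by time $T/2$ except with probability $e^{-cT}$. In that case, expanding \eqref{e:dual} gives $q^d$ ways to cross the path, and all terms in the expansion are nonnegative. Hence
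\begin{equation}\label{e:spread}
\xi_{j_d}(k)\geq X(qb\eps)^d(1-\eps)^T\geq X^{1/2},\qquad T/2\leq k\leq T .
\end{equation}

\emph{Step 3: proof of \eqref{e:decay}.} Suppose first that $n\geq D$, which includes $n=\infty$. Take a connected set of $D$ agents containing $o$. Except with probability $De^{-cT}$, all of them satisfy \eqref{e:spread} and hence have $y_i=1/2$. By \eqref{e:window},
\[
|\varphi(\xi)|\leq De^{-cT}+e^{-cD/\eps}.
\]

Suppose next that $n<D$. Except with probability $ne^{-cT}$, every coordinate exceeds $R$ throughout $[T/2,T]$. By monotonicity, the same holds for every initial vector in $\xi+[0,1]^n$. At each odd time, a given triple is isolated with conditional probability at least $p^{6\Delta}$. Chernoff's bound and a union bound over the triples verify the hypothesis of Proposition~\ref{pr:exposure}, with a constant $\delta>0$ and $\eta=2ne^{-cT}$. Thus
\[
|\varphi(\xi)|\leq Cn^2Xe^{-cT}.
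\]
Since $c_1L/2\leq D\leq L$, both estimates imply \eqref{e:decay} for small $\eps$.

\emph{Step 4: proof of \eqref{e:deriv}.} Let $\xi=tw$ with $t>0$, and put $v=|w|_\infty\leq1$, so that $X=tv$. We have $y_i\geq\min\{1/2,b\eps tw_i\}$ and $b\leq1/2$. Hence \eqref{e:window} gives
\[
|\varphi(tw)|\leq e^{-c\eps t^2}\quad(X\leq1/\eps),\qquad
|\varphi(tw)|\leq\eta:=e^{-c/(\eps v^2)}\quad(X\geq1/\eps).
\]
For $X\geq X_0$, use the geometric mean of the second bound and \eqref{e:decay}. If $m+2$ is at most half of the exponent in \eqref{e:decay}, then
\[
\int_0^\infty t^m|\varphi(tw)|\,dt\leq C_m\eps^{-(m+1)/2}+2\sqrt\eta\,(X_0/v)^{m+1}.
\]
The last term is at most $C_m$, because $\sqrt\eta\leq e^{-c/\eps}e^{-c/v^2}$ and $\log X_0\leq C\log^2(1/\eps)$. Fourier inversion proves the claim after decreasing $c$.
\end{proof}

\begin{remark}
The order $1/\eps$ is optimal in every such network. If $r_i$ and all ties $s_{ij}$ have been off for the last $k$ steps, the state of agent $i$ is at most $(1-\alpha_i)^k$. This event has probability at least $p^{(\Delta+1)k}$. A $C^m$ density that vanishes on the negative axis gives $\PP(Z_i\leq y)=O(y^{m+1})$. Hence $m+1\leq(\Delta+1)\log(1/p)/(b\eps)$.
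\end{remark}

\begin{remark}
Suppose an agent acts when $w^\top x(k)$ exceeds a threshold $\vartheta$. The process $Z(k)$ is ergodic and $w^\top Z$ has no atoms. So, from any bounded initial state, the long-run frequency of action is almost surely $\int_\vartheta^\infty\psi_w$. Inequality \eqref{e:deriv} bounds the derivatives of this frequency in $\vartheta$, independently of the population size.
\end{remark}

\subsection{Joint densities of groups}\label{ss:group}

For joint densities we need frequencies with entries of both signs. Terms in \eqref{e:dual} may then cancel, and \eqref{e:spread} is not available. The next lemma replaces it. For a marked agent $i$ and a constant $K$, define the norm
\[
[\xi]_i=\max_j\,(K\eps)^{\dist(i,j)}|\xi_j| .
\]

\begin{lemma}\label{lm:signed}
There are constants $K\geq1$ and $c,C>0$ with the following property for finite networks with $\eps\leq c$. Let $X\geq X_0$ and $T\geq C\log X$. Suppose that $X^{1/2}\leq[\xi(k)]_i\leq X^2$ for $0\leq k\leq T$ and every realization of the ties. Then, with probability at least $1-e^{-cT}$, the triple of $i$ is exposed at least $cT$ times in $[1,T]$.
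\end{lemma}

The norm tends to grow when its maximum is attained far from $i$. Since it cannot grow indefinitely, the maximum must often be near $i$, where it can produce an exposure.

\begin{proof}
Write $d_j=\dist(i,j)$ and $[\cdot]=[\cdot]_i$. We choose $K$ large and then $\eps\leq1/K$ small. Until $K$ is fixed, the constants $c,C$ do not depend on it. Decompose $F_{\sigma_k}^\top=I+J_k+E_k$, where
\[
(J_k\xi)_j=\sum_{l\sim j,\ d_l=d_j+1}\beta_{lj}s_{lj}(k)\xi_l
\]
is the flow toward $i$. By \eqref{e:dual},
\begin{equation}\label{e:JE}
[J_k\xi]\leq\frac\Delta K[\xi],\qquad[E_k\xi]\leq(\Delta+1)\eps[\xi].
\end{equation}
Put $D=1+\lceil2\log_2K\rceil$. Divide time into blocks. Each block consists of an initial stretch of length $2\lfloor K/(20\Delta)\rfloor$, followed by $D-1$ stretches of length $2\lceil4K/(pb)\rceil$. The block length $\tau$ is even and at most $CK\log K$. By \eqref{e:JE}, the increment $Y$ of $\log[\xi(k)]$ over a block satisfies $|Y|\leq C\log K$.

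Consider one block, condition on its past, and call its starting time $0$. Let $j_0$ attain the maximum in $[\xi(0)]$, and let $j_0,j_1,\dots$ be a shortest path to $i$.

\emph{Case 1: $d_{j_0}\geq D$.} Normalize $[\xi(0)]=1$. Let $\tilde\xi(0)=\xi(0)$ and $\tilde\xi(k)=(I+J_k)\tilde\xi(k-1)$. By \eqref{e:JE}, $[\xi(\tau)-\tilde\xi(\tau)]\leq1$ once $\eps$ is small in terms of $K$. During the initial stretch, $[\tilde\xi(k)-\xi(0)]\leq e^{1/10}-1$, so
\[
(K\eps)^{d_{j_0}}|\tilde\xi_{j_0}(k)|\geq1/2 .
\]
Except with probability $De^{-cK}$, for each $m=1,\dots,D-1$ the tie $s_{j_mj_{m+1}}$ is on at least $2K/b$ times in the $m$th subsequent stretch. Assume this, and condition on all switches except $s_{j_0j_1}$ at the odd times of the initial stretch. By (M), at least $cK$ independent bits remain.

In the recursion for $\tilde\xi$, mass moves only toward $i$, so it crosses from $j_0$ to $j_1$ at most once. Hence $(K\eps)^{d_{j_D}}\tilde\xi_{j_D}(\tau)$ is an affine function of the remaining bits. The coefficient of the bit at time $k$ is
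\[
(K\eps)^{d_{j_0}-D}\,\tilde\xi_{j_0}(k-1)\,\beta_{j_0j_1}\,\big((I+J_\tau)\cdots(I+J_{k+1})\big)_{j_Dj_1}.
\]
The matrices are nonnegative. Retaining only the terms that cross one tie of the path in each stretch, we see that the modulus of this coefficient is at least
\[
\tfrac12(K\eps)^{-D}\,b\eps\,(2K\eps)^{D-1}\geq bK/2 .
\]
For $K>16/b$, the Kolmogorov--Rogozin inequality shows that the affine function lies in $[-4,4]$ with probability at most $CK^{-1/2}$. Outside the exceptional events, $[\xi(\tau)]\geq3$. Therefore
\[
\E Y\geq1-CK^{-1/2}\log K\geq1/2
\]
for large $K$. Fix such a $K$.

\emph{Case 2: $d:=d_{j_0}<D$.} Whatever the other switches at time $m$, one of the two values of $s_{j_{m-1}j_m}(m)$ gives
\[
|\xi_{j_m}(m)|\geq\tfrac12b\eps\,|\xi_{j_{m-1}}(m-1)| .
\]
With probability at least $p^D$, this holds for $m=1,\dots,d$. With conditional probability at least $p^{12\Delta}$, all ties touching the triple are then off for two more steps. One of these steps is odd, and at that step
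\[
|\xi_i(k)|\geq\tfrac14\big(b/(2K)\big)^D[\xi(0)]\geq cX^{1/2}>R .
\]
So the block contains an exposure with probability at least a positive constant.

Let $Y_m$ be the increment in block $m$, and let $I_m$ indicate an exposure of the triple in that block. By the two cases, there is a constant $\Lambda$ such that $Y_m+\Lambda I_m$ is bounded by a constant and has conditional mean at least $1/2$. With $N=\lfloor T/\tau\rfloor$, Azuma's inequality gives $\sum_{m\leq N}(Y_m+\Lambda I_m)\geq N/4$ except with probability $e^{-cN}$. The hypothesis gives $\sum_{m\leq N}Y_m\leq\frac32\log X\leq N/8$. Hence $\sum_{m\leq N}I_m\geq N/(8\Lambda)$.
\end{proof}

Call a graph \emph{$d$-doubling} if $|\calB(o,\lambda\rho)|\leq\lambda^d|\calB(o,\rho)|$ for all $o$, $\rho\geq1$ and $\lambda\geq2$. An integer lattice, together with its boxes and tori, has this property for a common $d$.

\begin{theorem}\label{th:group}
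Let Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}
\item[(1)] There is $c=c(\Delta,p,b)>0$ such that, if $n<\infty$ and $\eps\leq c$, then \eqref{e:decay} holds for all $\xi\in\R^n$ with $|\xi|_\infty\geq\max\{X_0,\eps^{-4n}\}$. In particular, any $k$ agents have a joint density of class $C^m$ whenever $k+m<c/\eps$.
\item[(2)] Let the graph be $d$-doubling, finite or infinite. Let $\eps\leq c(\Delta,p,b,d)$ and $q=\eps^{-1/(d+2)}$. For every $\xi$ supported in a ball of radius $\rho_0$,
\[
|\varphi(\xi)|\leq C'(1+|\xi|_\infty)^{-q},
\]
where $C'$ depends only on $\Delta,p,b,d,\eps,\rho_0$. In particular, any $k$ agents in such a ball have a joint density of class $C^m$ whenever $k+m<q$, with $C^m$ norm bounded independently of the network.
\end{enumerate}
\end{theorem}

In part (1), the threshold and the exponent are independent of $n$, but the frequency at which decay begins is not. Part (2) removes this last dependence on doubling graphs, at the cost of a smaller exponent.

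\begin{proof}
Put $X=|\xi|_\infty$ and $L=\log X$. By \eqref{e:dual} and $\Delta\geq2$,
\begin{equation}\label{e:lower}
|\xi(k)|_\infty\geq(1-(\Delta+1)\eps)^kX\geq e^{-3\Delta\eps k}X .
\end{equation}
In a finite network, contraction of the $\ell^1$ norm gives, for $\xi'\in\xi+[0,1]^n$,
\begin{equation}\label{e:cube}
[\xi(k)]_i-n\leq[\xi'(k)]_i\leq n(X+1).
\end{equation}

(1) Here $n\leq L$. Choose $T$ as in \eqref{e:T}. For $k\leq T$, inequality \eqref{e:lower} gives
\[
[\xi(k)]_i\geq\eps^nX^{17/20}\geq X^{3/5}.
\]
By \eqref{e:cube}, Lemma~\ref{lm:signed} applies to every $\xi'$ and every triple. A union bound over the triples verifies the hypothesis of Proposition~\ref{pr:exposure}, with a constant $\delta$ and $\eta=ne^{-cT}$. Thus $|\varphi(\xi)|\leq Cn^2Xe^{-cT}$, which implies \eqref{e:decay}.

(2) Constants may now depend on $d$. Let $\xi$ be supported in $\calB(o,\rho_0)$. It suffices to treat $X$ that is large in terms of $\Delta,p,b,d,\eps,\rho_0$.

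We first truncate the network. Put $\rho=\lceil3qL/b\rceil$. Let $\bar Z(k)$ be the stationary solution on the subgraph induced by $\calB(o,\rho)$, driven by the same switches. Let $u_m$ be the supremum of $|Z_j(k)-\bar Z_j(k)|$ over $k\in\Z$ and $j\in\calB(o,m)$. For such a $j$ and $m<\rho$, put $a=\sum_l\beta_{jl}s_{jl}(k)$. Then
\[
|Z_j(k)-\bar Z_j(k)|\leq(1-\alpha_j-a)\,|Z_j(k-1)-\bar Z_j(k-1)|+au_{m+1}.
\]
Assumption~\ref{as:2} gives $a\leq(1-b)(\alpha_j+a)$. Iterating in $k$ yields $u_m\leq(1-b)u_{m+1}$. Since $u_\rho\leq1$, truncation changes $\varphi(\xi)$ by at most
\[
2\pi|\xi|_1(1-b)^{\rho-\rho_0}\leq X^{-q}.
\]
We may therefore work on the truncated network, which satisfies both assumptions and has $n\leq C\rho^d$ agents.

Put $\lambda=\log(1/\eps)$ and $\rho_1=L/(10\lambda)$. Choose an even $T$ between $L/(200\Delta\eps\lambda)$ and $L/(100\Delta\eps\lambda)$. By \eqref{e:dual},
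\[
\max_j2^{\dist(o,j)}|\xi_j(k)|\leq2^{\rho_0}e^{2\Delta\eps k}X .
\]
Together with \eqref{e:lower}, this shows that $|\xi(k)|_\infty$ is attained within distance $\rho_0+8\Delta\eps k$ of $o$. For every marked agent $i\in\calB(o,\rho_1+7)$ and every $k\leq T$, we obtain
\[
[\xi(k)]_i\geq\eps^{\rho_1+7+\rho_0+8\Delta\eps T}e^{-3\Delta\eps T}X\geq X^{3/5}.
\]
By \eqref{e:cube}, Lemma~\ref{lm:signed} applies to the triples of these agents. By the choice of triples and the doubling condition, their number is at least
\[
|\calB(o,\rho_1)|/\Delta^6\geq c(q\lambda)^{-d}n .
\]
Proposition~\ref{pr:exposure} therefore applies with $\delta=c(q\lambda)^{-d}$ and $\eta=ne^{-cT}$, since $\eps/\delta\to0$ as $\eps\to0$. It gives
\[
|\varphi(\xi)|\leq Cn^2X\exp\big(-cq^2\lambda^{-d-1}L\big).
\]
As $q\lambda^{-d-1}\to\infty$ when $\eps\to0$, this is at most $X^{-q}$ for small $\eps$ and large $X$.

In both parts, the assertions about densities follow by Fourier inversion in $k$ variables.
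\end{proof}

\section{Conclusion}\label{s:conclusion}

We have shown that a connected, bounded-degree network of at least three Rescorla--Wagner learners, with independent Markovian ties and stimuli, has a regular steady state at learning rates that do not depend on its size. In a finite network, the joint law is absolutely continuous under a bound on the mean update rate. For small comparable rates, nonnegative weighted sums have the optimal order of smoothness with uniform bounds, and small groups have smooth joint densities in finite networks and on doubling graphs.

Two questions remain. We have not shown that the density of all $n$ agents is bounded or continuous below a threshold independent of $n$. We have also not shown that arbitrarily large groups in an infinite network have a joint density at a fixed learning rate. Common stimuli and unbounded degrees are outside our assumptions.

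\end{document}
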